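# Composite hypothesis tests and optimal estimation of entropy and pressure for Gibbs distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs measure with an unknown Hölder potential is observed through the first $n$ symbols of one orbit. We determine, at every such measure, the exponent of the best possible rate for estimating the entropy and the free energies which govern the errors of Neyman–Pearson tests. It is the minimum of numbers $\rho_1,\rho_2,\dots$ defined by pressure equations, where $\rho_p$ accounts for the words which are seen $p$ times. One estimator attains this exponent at all Gibbs measures simultaneously. Testing a given Gibbs measure against all Hölder alternatives is governed by $\rho_2$ alone. For the entropy, in contrast, every order $p$ can be the decisive one, already at a coin-tossing measure.

## 1 Introduction

Let $\Omega\subset\{1,\dots,d\}^{\mathbb Z_+}$ be a topologically mixing subshift of finite type, given by a transition matrix, with shift $T$ and topological entropy $h_{\rm top}>0$. Through a Markov partition, this is the symbolic model of an open, expanding and mixing map. We write $W_k$ for the set of allowed words of length $k$ and $[w]$ for the cylinder of $w$. For $0<\theta<1$ put $\Lambda=\log(1/\theta)$ and
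$$\|g\|_\theta=\|g\|_\infty+\sup\{\theta^{-k}|g(x)-g(y)| :\ k\ge0,\ x_i=y_i\text{ for }i<k\}.$$

A potential $B$ with $\|B\|_\theta<\infty$ has a transfer operator $\mathcal L_Bg(x)=\sum_{Ty=x}e^{B(y)}g(y)$, a pressure $P(B)$ and an invariant Gibbs measure $\mu$. This measure also belongs to a unique potential $\log J_\mu$ of finite norm with $\sum_{Ty=x}J_\mu(y)=1$. As in [DLL], we call $J_\mu$ the Jacobian, and we write $J_0$ for $J_{\mu_0}$. The entropy and the relative entropy are
$$h(\mu)=-\int\log J_\mu\,d\mu,\qquad D(\mu|\mu_0)=\int\log (J_\mu/J_0)\,d\mu .$$
Let $\mathcal G(\theta,L)=\{\mu:\|\log J_\mu\|_\theta\le L\}$ and $\mathcal G(\theta)=\bigcup_L\mathcal G(\theta,L)$. Neighbourhoods in $\mathcal G(\theta)$ refer to the distance $\|\log J_\mu-\log J_{\mu'}\|_\theta$. In the statistical experiment $\mathcal E_n$ one observes the symbols $x_0,\dots,x_{n-1}$ of a point with law $\mu$.

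Denker, Lopes and Lopes [DLL] studied $\mathcal E_n$ when $\mu$ is one of two known measures. The errors of the optimal tests then decay exponentially, at rates expressed through the free energy $P((1-t)\log J_0+t\log J_1)$. The potential behind an observed time series is usually not known. Our goal is to find out what one orbit can decide when only its Hölder continuity is assumed.

We consider two functionals $\mathcal F(\mu)$, each with an associated Gibbs measure $m$:

- **(E)** $\mathcal F(\mu)=h(\mu)$, and $m=\mu$.
- **(P)** $\mathcal F(\mu)=P(A+t\log J_\mu)$, and $m$ is the Gibbs measure of $A+t\log J_\mu$. Here $t\in\mathbb R\setminus\{0,1\}$ and $A$ are known, and $\|A\|_\theta<\infty$.

Case (P) contains the free energy above and, for $A=0$, the Rényi entropies. For each integer $p\ge1$ the equation
$$P\big((1+u)\log J_m-pu\log J_\mu\big)=p(1-u)\Lambda \tag{1.1}$$
has a unique solution $u_p\in(0,1]$ (Lemma 2.1). Define
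$$\rho_p(\mu)=\frac{p\,u_p}{1+u_p},\qquad \rho(\mu)=\min_{p\ge1}\rho_p(\mu).$$

**Theorem 1.1.**

1. *There are estimators $\hat{\mathcal F}_n$ in $\mathcal E_n$, depending neither on $\theta$ nor on $L$, such that for all $\theta$, $L$ and $\delta>0$*
$$\lim_{n\to\infty}\ \sup_{\mu\in\mathcal G(\theta,L)}\mu\big(|\hat{\mathcal F}_n-\mathcal F(\mu)|>n^{-\rho(\mu)+\delta}\big)=0 .$$
2. *In case (P) assume that $t$ is not a positive integer. For every $\mu_0\in\mathcal G(\theta)$, every neighbourhood $\mathcal U$ of $\mu_0$, every $\delta>0$ and all estimators $\tilde{\mathcal F}_n$,*
$$\liminf_{n\to\infty}\ \sup_{\mu\in\mathcal U}\mu\big(|\tilde{\mathcal F}_n-\mathcal F(\mu)|>n^{-\rho(\mu_0)-\delta}\big)\ge\tfrac12 .\tag{1.2}$$
*For integers $t\ge2$, (1.2) holds with $\rho_1$ in place of $\rho$.*

Since $\rho$ is continuous, it is the exact local minimax exponent, apart from the integer case. We also show that $\mu_0$ can be tested against all Hölder alternatives precisely down to relative entropies of order $n^{-\rho_2(\mu_0)}$, with $\rho_2$ taken in case (E) (Theorem 3.2). By Proposition 2.3 the minimum defining $\rho$ can be attained at any prescribed order $p\ge3$. So estimating the entropy can be harder, by a power of $n$, than both testing and parametric estimation.

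**Corollary 1.2.**

1. *If $\theta^4e^{h_{\rm top}}<1$, then for every $\mu\in\mathcal G(\theta)$ the entropy estimator $\hat h_n$ satisfies*
$$\sqrt n\,(\hat h_n-h(\mu))\Rightarrow N(0,\sigma^2),\qquad \sigma^2=\tfrac{d^2}{dq^2}P(q\log J_\mu)\big|_{q=1}.$$
2. *If $\theta^4e^{h_{\rm top}}>1$, no entropy estimator has the rate $n^{-1/2}$ uniformly near the measure of maximal entropy.*
3. *In case (P), for any $\theta$, no estimator has the rate $n^{-1/2}$ uniformly near a measure $\mu$ with $m\ne\mu$.*

**Example 1.3.** Take $x\mapsto10x \bmod 1$ and $\theta=10^{-s}$, so that $n$ decimal digits of a point are observed. Lebesgue measure can be told from all members of $\mathcal G(\theta,L)$ whose relative entropy is much larger than $n^{-4s/(4s+1)}$, and this is best possible. The entropy of an unknown Gibbs measure, and hence its dimension, can be estimated at the rate $n^{-1/2}$ as soon as $s>1/4$.

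Earlier work on inference for Gibbs measures treats simple hypotheses [FLL], [DLL], parametric families [DKLL] and linear functionals [J]. Entropy estimators based on return times fluctuate at the order $(\log n)^{-1/2}$ [CGS]. For the conditional empirical entropy on the full shift, the central limit theorem of [GGG] and the concentration bound of [CM] require $\theta<1/d$. Corollary 1.2 reaches the sharp threshold $\theta<d^{-1/4}$. For finite Markov chains see [HJL] and [WK].

For independent samples from a Hölder density, the exponent $4s/(4s+1)$ and the threshold $s=1/4$ go back to [I], [BR] and [BM]. In those problems only the orders $p=1,2$ determine the rate. The higher orders found here come from the multifractal nature of $\mu$. Testing rates which depend on the null hypothesis appear in [VV] and [CC].

Several ideas below are borrowed from the independent case: truncated corrections of higher order [KP], [RLTV], the selection of a tuning parameter by comparison [L], and priors with matching moments [LNS], [WY]. The additional difficulty for an orbit is that the unknown potential also determines how often each word is visited. We handle this by an expansion over systems of intervals, whose terms of all orders are controlled by (1.1). Theorem 1.1 leaves factors $n^{o(1)}$ undetermined, and the estimator is not designed for numerical use.

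In Section 2 we study the exponents. Section 3 treats minimax tests. Sections 4 and 5 prove the two parts of Theorem 1.1. Standard facts are collected in Sections 6 and 7.

## 2 Pressure equations and exponents

From now on $C,c>0$ and $\lambda\in[\theta,1)$ denote constants which depend only on $\Omega,\theta,L,A,t$. In lower bounds they may also depend on the fixed data of the construction. The sign $\asymp$ means equality up to such constant factors. Let $\Pi_p(u)$ be the left side of (1.1) minus the right side.

**Lemma 2.1.** *The function $\Pi_p$ has exactly one zero $u_p$ in $[0,1]$ and is negative on $[0,u_p)$. This zero depends continuously on $\mu$, and $u_p\ge\Lambda/(L+\Lambda)$ on $\mathcal G(\theta,L)$. Moreover, $u_p=1$ if and only if $p=1$ and $m=\mu$.*

*Proof.* The function $\Pi_p$ is convex, depends continuously on $\mu$, and satisfies $\Pi_p(0)=-p\Lambda$. The variational principle, applied to $m$, gives
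$$\Pi_p(1)\ge pD(m|\mu)+(p-1)h(m).$$
This is positive unless $p=1$ and $m=\mu$, in which case $\Pi_1(u)=-(1-u)\Lambda$. Finally, $P((1+u)\log J_m)\le0$ gives $\Pi_p(u)\le puL-p(1-u)\Lambda$. ∎

In particular $\rho_p\ge cp$, so $\rho$ is well defined and continuous. Also $\rho_1\le1/2$, with equality if and only if $m=\mu$.

**Proposition 2.2.** *In case (E) let $s=\Lambda/h_{\rm top}$. Then $\rho_p\ge 4s/(4s+1)$ for all $p\ge2$, with equality for $p=2$ at the measure of maximal entropy.*

*Proof.* The number $x_p=(p-1)u_p$ solves
$$P((1-x)\log J_\mu)=\Lambda\Big(p-\frac{px}{p-1}\Big).\tag{2.1}$$
If $x_p\ge1$, then $\rho_p\ge1$. Otherwise convexity bounds the left side by $x_ph_{\rm top}$, with equality for the measure of maximal entropy. Hence $u_p\ge ps/(p-1+ps)$ and $\rho_p\ge p^2s/(p-1+2ps)$. The last expression increases with $p\ge2$. ∎

**Proposition 2.3.** *In case (E), for each integer $p_0\ge3$ there are $\theta$ and a Bernoulli measure on two symbols such that $\rho_{p_0}<\rho_p$ for all $p\neq p_0$.*

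*Proof.* The function $(1+z)\log(1+z)/z$, $z>0$, takes all values in $(1,\infty)$. Choose $V>0$ so that it equals $p_0-1$ at $z=p_0V$. Take the weights $(e^{-b},1-e^{-b})$ and $\Lambda=Ve^{-b}$, and let $b\to\infty$.

At $x=y/b$ the left side of (2.1) equals $e^{-b}(e^y-1+o(1))$. Therefore, for fixed $p\ge2$,
$$bx_p\to\log(1+pV),\qquad b\rho_p\to\Xi(p):=\frac p{p-1}\log(1+pV).$$
By the choice of $V$, the strictly convex function $z\mapsto\log(1+Ve^z)-\Xi(p_0)(1-e^{-z})$ vanishes together with its derivative at $\log p_0$. So $\Xi(p)>\Xi(p_0)$ for $p\ne p_0$.

By (2.1), $x_p$ increases with $p$, and $\rho_p\ge x_p/2$. Thus only a fixed finite number of orders can compete with $p_0$. Finally $\rho_1=1/2$, while $\rho_{p_0}\to0$. ∎

## 3 Minimax tests against Hölder alternatives

In this section and the next we put
$$\ell=\lceil\log n/\log\log n\rceil,\qquad k=\lceil\log n\rceil^2 .$$
All statements are meant for large $n$. "With high probability" means with probability tending to 1, uniformly on $\mathcal G(\theta,L)$.

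**Lemma 3.1.** *The word frequencies $\hat\mu[w]$ in a given stretch of at least $n/4$ symbols satisfy $\sum_{w\in W_{\ell+1}}|\hat\mu[w]-\mu[w]|\le n^{-1/3}$ with high probability. If $\nu$ is an invariant probability on $\Omega$ with $\sum_{w\in W_{\ell+1}}|\nu[w]-\mu[w]|\le 2n^{-1/3}$, then*
$$|\log(\mu[w]/\nu[w])|\le n^{-1/4}\qquad(|w|\le\ell+1).\tag{3.1}$$

*Proof.* There are $n^{o(1)}$ such words. Each has measure at least $n^{-o(1)}$ by (6.2), and its frequency has variance at most $C\ell/n$ by (6.5). ∎

Both lower bounds of this paper use the following perturbations of $\mu_0$. Let $a_+\ne a_-$ be letters which can precede a letter $a_0$. Let $\mathcal C$ be a finite family of words beginning with $a_0$ whose cylinders are disjoint. Put $\beta=\frac12\min J_0$. For numbers $|\zeta_w|\le\eta\theta^{|w|}$ define
$$J_\zeta(a_\pm x)=J_0(a_\pm x)\pm\beta\zeta_w\qquad(x\in[w],\ w\in\mathcal C),\tag{3.2}$$
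and $J_\zeta=J_0$ elsewhere. Then $\|\log J_\zeta-\log J_0\|_\theta\le C\eta$. For small fixed $\eta$ the Gibbs measures $\mu_\zeta$ therefore lie in any prescribed neighbourhood of $\mu_0$.

We also need an *enlarged experiment*. Start a Markov chain on $\Omega$ with law $\mu_0$ and run it for $2n$ steps, moving from $x$ to $ax$ with probability $J_\zeta(ax)$. A step from $x\in[w]$ is realized as follows. With probability $2\beta$, draw a sign $\sigma$ of mean $\zeta_w$ and prepend $a_\sigma$. Otherwise use the residual distribution, which does not depend on $\zeta$. The path and the signs are observed.

If $\sigma_{w,1},\dots,\sigma_{w,N_w}$ are the signs drawn at $w$, the likelihood with respect to $\zeta=0$ is
$$\prod_{w\in\mathcal C}\prod_{j\le N_w}(1+\zeta_w\sigma_{w,j}).\tag{3.3}$$
By (6.4), the law of the first $n$ letters of the final state is within $C\lambda^n$ of their law under $\mu_\zeta$, in total variation. So lower bounds in the enlarged experiment carry over to $\mathcal E_n$.

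For $L>\|\log J_0\|_\theta$ let $\mathcal R_n(r)$ be the minimax risk in $\mathcal E_n$ for testing $\mu_0$ against $\{\mu\in\mathcal G(\theta,L):D(\mu|\mu_0)\ge r\}$.

**Theorem 3.2.** *Let $\rho_2=\rho_2(\mu_0)$ be the exponent of case (E). Then $\mathcal R_n(r_n)\to0$ if $n^{\rho_2}r_n\to\infty$, and $\mathcal R_n(r_n)\to1/2$ if $n^{\rho_2}r_n\to0$.*

*Proof.* Put $\gamma=1-u_2$. Then $P(\gamma\log J_0)=2\gamma\Lambda$ and $\rho_2=2(1-\gamma)/(2-\gamma)$.

For small $\tau$ let $\mathcal C_\tau$ consist of the words with $\mu_0[w]\theta^{2|w|}\le\tau$ which have no proper prefix with this property. Their cylinders partition $\Omega$, and they satisfy $\mu_0[w]\theta^{2|w|}\asymp\tau$ and $|w|\asymp\log(1/\tau)$. The Gibbs measure of $\gamma\log J_0$ gives each of them mass $\asymp\tau^\gamma$. Hence there are $\asymp\tau^{-\gamma}$ of them, also when the first letter is prescribed.

*Upper bound.* Take $\tau=n^{-2/(2-\gamma)}$, so that $\tau^{1-\gamma}=\tau^{-\gamma/2}/n=n^{-\rho_2}$. First reject if $\sum_{w\in W_{\ell+1}}|\hat\mu[w]-\mu_0[w]|>n^{-1/3}$. By Lemma 3.1 and (6.3), it remains to treat measures with $\|\log J_\mu-\log J_0\|_\infty\le C\theta^\ell$. For these, $\mu[w]\asymp\mu_0[w]$ when $|w|\le k$.

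Consider the vector-valued function $e$ with coordinates
$$e_{a,w}(x)=\mu_0[w]^{-1/2}\Big(\mathbb I_{\{x_0=a\}}-\frac{\mu_0[aw]}{\mu_0[w]}\Big)\mathbb I_{[w]}(Tx),\qquad w\in\mathcal C_\tau,$$
and let $z=\int e\,d\mu$. Then $z=0$ for $\mu=\mu_0$. In general, by (6.3) and (6.6),
$$D(\mu|\mu_0)\le C|z|^2+C\sum_{w\in\mathcal C_\tau}\mu_0[w]\theta^{2|w|}\le C|z|^2+Cn^{-\rho_2}.$$

Let $Z_1,Z_2$ be ergodic averages of $e$ over two stretches of length $\lfloor n/4\rfloor$ at distance $\lfloor n/4\rfloor$. By (6.4) we may treat them as independent. We claim that their covariance matrix is at most $C/n$ times the identity.

For a unit vector $v$ put $g_a=\sum_wv_{a,w}\mu_0[w]^{-1/2}\mathbb I_{[w]}$, so that $\sum_a\int g_a^2d\mu\le C$. Split off from $\langle v,e\rangle$ the reversed martingale difference
$$\sum_ag_a(Tx)\big(\mathbb I_{\{x_0=a\}}-J_\mu(aTx)\big),$$
whose average has variance at most $C/n$. By (6.3) the rest is, up to a uniform error $o(1/n)$, a function of $k+1$ coordinates with $L^2$-norm at most $C\theta^\ell$. Since $k\theta^{2\ell}\to0$, (6.5) proves the claim.

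Thus $\langle Z_1,Z_2\rangle$ has mean $|z|^2$ and variance at most $C|z|^2/n+Cn^{-2\rho_2}$. Reject also if it exceeds $(r_nn^{-\rho_2})^{1/2}$. By Chebyshev's inequality both errors tend to zero uniformly.

*Lower bound.* Take $\tau=o(n^{-2/(2-\gamma)})$ with $r_n=o(\tau^{1-\gamma})$. Let $\mathcal C$ consist of the words of $\mathcal C_\tau$ which begin with $a_0$. Choose $\zeta_w=\pm\eta\theta^{|w|}$ with independent fair signs. Since $\|J_\zeta-J_0\|_\infty\le\tau^c$, we have $\mu_\zeta[w]\asymp\mu_0[w]$ on $\mathcal C$. So (6.6) gives $D(\mu_\zeta|\mu_0)\ge c\tau^{1-\gamma}\ge r_n$.

Put $\tanh b_w=\eta\theta^{|w|}$ and $S_w=\sum_j\sigma_{w,j}$. The prior mean of (3.3) is $\prod_w\cosh(b_wS_w)/(\cosh b_w)^{N_w}$. Let $E$ denote expectation for $\zeta=0$, so that $ES_w^2=EN_w$. With $G(y)=y^2/2-\log\cosh y\in[0,y^4/12]$, the Kullback–Leibler divergence of the null law from the mixture equals
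$$\sum_wE\big[G(b_wS_w)-N_wG(b_w)\big].$$
The bracket vanishes if $N_w\le1$. Burkholder's inequality, applied to the signs after the first, therefore bounds the sum by $C\sum_w\theta^{4|w|}E[N_w(N_w-1)]$. By (6.2) and (6.4),
$$E[N_w(N_w-1)]\le Cn^2\mu_0[w]^2+Cn\mu_0[w]\sum_j\mu_0[w_0\dots w_{j-1}],$$
where $j<|w|$ runs over the periods of $w$. A word of length $j$ has at most one $j$-periodic extension in $\mathcal C$. The divergence is thus at most $Cn^2\tau^{2-\gamma}+Cn\tau\log(1/\tau)\to0$. Now apply Section 7. ∎

## 4 Estimation of entropy and pressure

We keep $\ell$ and $k$, and put
$$R=\lceil\log\log n\rceil^2,\qquad\Gamma=\exp\{(\log\log n)^6\},\qquad\varepsilon_*=n^{-1/2}e^{-\sqrt{\log n}}.$$
For fixed $C$ and large $n$ we have
$$(Ck)^{CR^2}\le\Gamma=n^{o(1)},\qquad n^{-1/4}\le\theta^\ell,\qquad Ck^2\theta^\ell\le e^{-\sqrt{\log n}}.$$
Moreover, $\theta^{\ell R}$ and $\lambda^k$ are smaller than every negative power of $n$.

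Close up the first third of the sample to a periodic orbit by appending a word of bounded length. Let $\nu$ be the stationary $\ell$-step Markov measure whose $(\ell+1)$-marginal is given by the word frequencies on this orbit. By Lemma 3.1, (3.1) holds with high probability, and we condition on such a $\nu$. Whenever a formula below is undefined, the estimator is set to 0. From (3.1) and (6.3),
$$|\log(\mu[w]/\nu[w])|\le Ck\theta^\ell\qquad(|w|\le k+1).\tag{4.1}$$

For $K\in\{k,k+1\}$ we shall estimate
$$\mathcal K_K=\sum_{w\in W_K}\omega(w)\,\Psi\Big(\log\frac{\mu[w]}{\nu[w]}\Big),$$
with the following choices.

- In case (E): $\omega(w)=\nu[w]$, $\Psi(z)=ze^z-e^z+1$ and $p_*=2$.
- In case (P): $\omega(w)=\mu_A[w]\nu[w]^t/\hat Z_K$, $\Psi(z)=e^{tz}-1$ and $p_*=1$. Here $\mu_A$ is the Gibbs measure of $A$, and $\hat Z_K$ makes $\omega$ a probability. Changing $\mathcal F$ by a known constant, we assume $A=\log J_{\mu_A}$.

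In both cases $\omega$ is computable from the data, $\omega(w)\asymp m[w]$, and $\Psi$ vanishes to order $p_*$ at 0. Put $\rho_*=\min_{p\ge p_*}\rho_p\le1$.

For an interval $I\subset\{1,\dots,K\}$ let $w_I$ be the corresponding subword of $w$. Put $f_I(w)=\mu[w_I]/\nu[w_I]$ and $f_\emptyset=1$. For any function $F$ of intervals let
$$\Delta F_{[a,b]}=F_{[a,b]}-F_{[a+1,b]}-F_{[a,b-1]}+F_{[a+1,b-1]}\qquad(a\le b).$$
Telescoping gives $F_I=F_\emptyset+\sum_{\emptyset\ne I'\subset I}\Delta F_{I'}$. We use two sets of coordinates,
$$z_I=\Delta(\log f)_I,\qquad y_I=\Delta f_I .$$
The $y_I$ are affine in $\mu$, so they have unbiased estimators. The $z_I$ decay with the length of $I$:
$$|z_I|\le C\theta^{\max(|I|,\ell)},\qquad |y_I|\le Ck\theta^\ell .\tag{4.2}$$
For $|I|\le\ell+1$ the first bound follows from (3.1). For longer $I$ the contribution of $\nu$ vanishes by the Markov property, and that of $\mu$ is bounded by (6.3). The second bound follows from (4.1).

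A *system* is a multiset $\mathcal I=\{I_1,\dots,I_p\}$ of nonempty intervals with $p_*\le p\le R$. Write
$$z^{\mathcal I}=\prod_iz_{I_i},\qquad y^{\mathcal I}=\prod_iy_{I_i},\qquad\theta_{\mathcal I}=\theta^{\sum_i|I_i|},\qquad U=\bigcup_iI_i .$$
Define the cost
$$q_{\mathcal I}(w)=\frac{\omega\{w':w'_U=w_U\}}{\prod_{i\le p}\big(n\,\nu[w_{I_i}]\big)} .$$
Given $\varepsilon>0$, let $E_{\mathcal I}\subset W_K$ be the largest sublevel set of $q_{\mathcal I}$, possibly empty, with $\int_{E_{\mathcal I}}q_{\mathcal I}\,d\omega\le\varepsilon^2$. This set does not depend on $\theta$.

**Lemma 4.1.** *If $\varepsilon\ge\Gamma n^{-\rho_*}$, then $\theta_{\mathcal I}\,\omega(W_K\setminus E_{\mathcal I})\le\varepsilon$ for every system $\mathcal I$.*

*Proof.* Let $u=\min\{u_1,\dots,u_p,2/p\}$. Then $pu/(1+u)\ge\rho_*$; in case (E) we use here that $u_1>u_2$.

Cut $U$ at the endpoints of the $I_i$ into at most $2p$ intervals $S$. Each $S$ is covered by a constant number $j_S\in\{1,\dots,p\}$ of the $I_i$. By (4.1), (6.2) and (6.4),
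$$\omega\{w':w'_U=w_U\}\le C^p\prod_Sm[w_S],\qquad\nu[w_{I_i}]\ge C^{-p}\prod_{S\subset I_i}\mu[w_S].$$
Since $j_Su\le2$, the potentials $(1+u)\log J_m-j_Su\log J_\mu$ have bounded norms. Using Lemma 2.1 in the last step,
$$
\begin{aligned}
n^{pu}\theta_{\mathcal I}^{1-u}\int q_{\mathcal I}^u\,d\omega
&\le C^{p^2}\prod_S\Big(\theta^{(1-u)j_S|S|}\sum_{v\in W_{|S|}}m[v]^{1+u}\mu[v]^{-j_Su}\Big)\\
&\le C^{p^2}\prod_Se^{|S|\,\Pi_{j_S}(u)}\le\Gamma .
\end{aligned}
$$
As $\min(a,b)\le a^{1-u}b^u$, it follows that
$$\int\min\{\theta_{\mathcal I}n^{\rho_*},\ q_{\mathcal I}n^{2\rho_*}\}\,d\omega\le\Gamma .$$
Let $E'=\{q_{\mathcal I}\le\theta_{\mathcal I}n^{-\rho_*}\}$. Then $\int_{E'}q_{\mathcal I}\,d\omega\le\Gamma n^{-2\rho_*}\le\varepsilon^2$, so $E'\subset E_{\mathcal I}$. Also $\theta_{\mathcal I}\,\omega(W_K\setminus E')\le\Gamma n^{-\rho_*}\le\varepsilon$. ∎

The next lemma allows us to choose, monomial by monomial, between the two sets of coordinates.

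**Lemma 4.2.** *For every family $\mathcal A$ of systems there are numbers $b_{\mathcal I}$, depending only on $\mathcal A,K,R,\Psi$, such that $|b_{\mathcal I}|\le(Ck)^{CR^2}$ and*
$$\Big|\Psi\Big(\sum_Iz_I\Big)-\sum_{\mathcal I\in\mathcal A}b_{\mathcal I}y^{\mathcal I}-\sum_{\mathcal I\notin\mathcal A}b_{\mathcal I}z^{\mathcal I}\Big|\le\frac1n .$$

*Proof.* Regard the $z_I$ as independent variables; there are at most $K^2$ of them. Give a power series the submultiplicative norm obtained by summing the moduli of its coefficients, with weight $K^{-2p}$ in degree $p$. Since $f_I=\exp\sum_{I'\subset I}z_{I'}$, each $y_I$ is a power series of norm at most $4(e-1)<7$. It equals $z_I$ plus terms of higher degree.

Start with $G_{p_*}=\Psi(\sum_I z_I)$, which has norm at most $C$. Suppose that $G_p$ has no terms of degree below $p$, and let $b_{\mathcal I}$ be its coefficients in degree $p$. Subtract $b_{\mathcal I}y^{\mathcal I}$ if $\mathcal I\in\mathcal A$, and $b_{\mathcal I}z^{\mathcal I}$ otherwise. The result $G_{p+1}$ has no terms of degree below $p+1$, and
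$$\|G_{p+1}\|\le(1+(7K^2)^p)\|G_p\|.$$
This gives the bound on the coefficients. By (4.2), the value of $G_{R+1}$ is at most $\Gamma(CK^2\theta^\ell)^{R+1}\le1/n$ in modulus. ∎

For $w\in W_K$ let $\mathcal A(w)$ consist of the systems $\mathcal I$ such that $w\in E_{\mathcal I'}$ for *every* system $\mathcal I'\subset\mathcal I$. Let $b_{\mathcal I}(w)$ be the coefficients of Lemma 4.2 for this family.

From the last third of the sample take $R$ groups of $N=\lfloor n/(9kR)\rfloor$ blocks of length $K$, all separated by gaps of length $k$. By (6.4), up to an error $Cn\lambda^k$ in total variation, the blocks are independent of each other and of $\nu$. We treat them as such.

Let $\hat f^{(i)}_I(w)$ be the proportion of blocks in group $i$ which agree with $w$ on $I$, divided by $\nu[w_I]$. Put $\hat y_I^{(i)}=\Delta\hat f^{(i)}_I$ and
$$\hat{\mathcal K}(\varepsilon)=\sum_{w\in W_K}\omega(w)\sum_{\mathcal I\in\mathcal A(w)}b_{\mathcal I}(w)\prod_{i\le p}\hat y^{(i)}_{I_i}(w).$$

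**Lemma 4.3.** *If $\varepsilon\ge\max\{\varepsilon_*,\Gamma n^{-\rho_*}\}$, then the bias and the standard deviation of $\hat{\mathcal K}(\varepsilon)$, as an estimator of $\mathcal K_K$, are at most $\Gamma\varepsilon$.*

*Proof.* The product over $i$ has mean $y^{\mathcal I}$, and $\sum_Iz_I=\log(\mu[w]/\nu[w])$. By Lemma 4.2, up to $1/n$ the bias comes from the terms $b_{\mathcal I}z^{\mathcal I}$ with $\mathcal I\notin\mathcal A(w)$. For such a term, $w\notin E_{\mathcal I'}$ for some system $\mathcal I'\subset\mathcal I$, and $|z^{\mathcal I}|\le C^R\theta_{\mathcal I'}$ by (4.2). There are at most $(Ck)^{CR}$ pairs $(\mathcal I,\mathcal I')$. So Lemma 4.1 bounds the bias.

For the variance put $e^{(i)}_I=\hat y_I^{(i)}-y_I$, a centred random function of $v=w_I$. Let $g$ be a function on $W_{|I|}$ and $I'\subset I$ an interval. The sum $\sum_vg(v)\hat f^{(i)}_{I'}(v)$ is an average over $N$ independent blocks. The function being averaged is the conditional expectation, under $\nu$, of $g(v)/\nu[v]$ given the letters in $I'$. Since $\mu\le2\nu$ on $W_K$, Jensen's inequality gives
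$$\operatorname{Var}\sum_vg(v)e_I^{(i)}(v)\le\frac{32}N\sum_v\frac{g(v)^2}{\nu[v]} .\tag{4.3}$$

Fix $\mathcal I$ and expand $\prod_i(y_{I_i}+e^{(i)}_{I_i})$. A nonempty set $X\subset\{1,\dots,p\}$ of noise factors contributes a term
$$\sum_vG(v)\prod_{i\in X}e^{(i)}_{I_i}(v_{I_i}),$$
where $v$ runs over the configurations on $U'=\bigcup_{i\in X}I_i$ and
$$|G(v)|\le(Ck)^{CR^2}(Ck\theta^\ell)^{p-|X|}\,\omega\{w:w_{U'}=v\}.$$
The groups are independent, so the matrix inequality (4.3) passes to tensor products. Since $v$ is determined by its restrictions $v_{I_i}$, the second moment of the term is at most
$$\sum_vG(v)^2\prod_{i\in X}\frac{32}{N\nu[v_{I_i}]}.$$

If $|X|\ge p_*$, then $\mathcal I'=\{I_i:i\in X\}$ is a system and $G$ vanishes outside $E_{\mathcal I'}$. The last sum is then at most
$$(Ck)^{CR^2}\int_{E_{\mathcal I'}}q_{\mathcal I'}\,d\omega\le(Ck)^{CR^2}\varepsilon^2.$$
Otherwise we are in case (E) with $|X|=1<p$. Then $\omega=\nu$, and the sum is at most $(Ck)^{CR^2}\theta^{2\ell}/n\le(Ck)^{CR^2}\varepsilon_*^2$. Summing the standard deviations over $\mathcal I$ and $X$ completes the proof. ∎

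**Theorem 4.4.** *Part 1 of Theorem 1.1 holds. In case (E) the estimator satisfies, in probability and uniformly on $\mathcal G(\theta,L)$,*
$$\hat h_n=-\frac1n\log\mu[x_0\dots x_{n-1}]+O(\Gamma^3n^{-\rho_*})+o(n^{-1/2}).\tag{4.4}$$

*Proof.* For dyadic $\varepsilon\in[\varepsilon_*,1]$ consider the interval with centre $\hat{\mathcal K}(\varepsilon)$ and radius $2\Gamma^2\varepsilon$. Intersect these intervals in order of decreasing $\varepsilon$ for as long as the intersection is nonempty. Let $\hat{\mathcal K}_K$ be the midpoint of the last nonempty intersection.

There are $O(\log n)$ intervals. By Lemma 4.3 and Chebyshev's inequality, with high probability all those with $\varepsilon\ge\max\{\varepsilon_*,\Gamma n^{-\rho_*}\}$ contain $\mathcal K_K$. Then
$$|\hat{\mathcal K}_K-\mathcal K_K|\le8\Gamma^2\max\{\varepsilon_*,\Gamma n^{-\rho_*}\}\le8\Gamma^3n^{-\rho_*}+o(n^{-1/2}).\tag{4.5}$$

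*Case (P).* We have $Z_K:=\sum_{w\in W_K}\mu_A[w]\mu[w]^t=\hat Z_K(1+\mathcal K_K)$, and $\mathcal K_K=o(1)$ by (4.1). Let $j=\lfloor k/2\rfloor$ and choose points $x_w\in[w]$. By (6.3),
$$Z_K=(1+O(\theta^j))\sum_{w\in W_j}\mu_A[w]\mu[w]^t\,\mathcal L_{A+t\log J_\mu}^{K-j}1(x_w).$$
Hence (6.1) gives $\log(Z_{k+1}/Z_k)=\mathcal F(\mu)+O(\lambda^j)$. Define $\hat{\mathcal F}_n$ by substituting $\hat{\mathcal K}_K$ for $\mathcal K_K$ in this logarithm. Since $\rho_*=\rho\le1/2$, (4.5) proves the assertion.

*Case (E).* Here $\mathcal K_K=\sum_{w\in W_K}\mu[w]\log(\mu[w]/\nu[w])$. So by (6.3),
$$\mathcal K_{k+1}-\mathcal K_k=-h(\mu)-\int\log J_\nu\,d\mu+O(\theta^k).$$
Define
$$\hat h_n=-\frac1{n-\ell}\sum_{j<n-\ell}\log J_\nu(T^jx)-\hat{\mathcal K}_{k+1}+\hat{\mathcal K}_k .$$
Up to the errors in (4.5), $\hat h_n-h(\mu)$ is the centred ergodic average of $-\log J_\nu$.

Replace $J_\nu$ in this centred average by the function $J^{(\ell)}$ of (6.3). By (3.1) and Lemma 3.1, this changes it by $O(n^{-1/4}n^{-1/3})$. Replacing $J^{(\ell)}$ by $J^{(k)}$ changes it by a centred variable of variance at most $Ck\theta^{2\ell}/n=o(1/n)$. Replacing $J^{(k)}$ by $J_\mu$ costs $O(\theta^k)$. The Gibbs property now gives (4.4).

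The ergodic average of $\log J_\mu$ has variance at most $C/n$ by (6.1), and $\rho=\min\{1/2,\rho_*\}$. This proves the assertion. ∎

## 5 Least favourable priors and lower bounds

The auxiliary notation of Section 4 is not used here. In case (E) we set $A=0$ and $t=1$. We shall prove (1.2) with $\rho_p$ in place of $\rho$ whenever

- $p=1$, or
- $p\ge2$, $\rho_p(\mu_0)<\rho_1(\mu_0)$ and, in case (P), $t$ is not a positive integer.

The combination of case (E) with $p=1$ is postponed to the end, so that $t\neq p$ until then. For distinct letters $a_\pm$ which can precede $x$, put
$$Q(x)=\frac{J_m(a_+x)}{J_0(a_+x)^p}+(-1)^p\frac{J_m(a_-x)}{J_0(a_-x)^p},$$
where $m$ is the measure associated with $\mu_0$.

**Lemma 5.1.** *After an arbitrarily small change of $\mu_0$, there are $a_\pm$ and a nonempty word $w^*$ such that $Q$ has constant sign and is bounded away from 0 on $[w^*]$.*

*Proof.* Suppose that $Q$ vanishes for all $a_\pm$ and $x$. Then $J_m(ax)=J_0(ax)^p/\sum_{a'}J_0(a'x)^p$. Also, $\log J_m$ is cohomologous to $A+t\log J_0$ up to a constant. So the integrals of $(t-p)\log J_0$ under any two invariant probabilities differ by at most $2\|A\|_\infty+p\log d$.

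This bound fails for a Markov Jacobian $J'$ with one very small transition probability: compare its own Gibbs measure with the measure of maximal entropy. Hence $Q(x)\ne0$ for $J'$ and suitable $a_\pm,x$. Along $(1-r)J_0+rJ'$, $0\le r\le 1$, this value is real analytic in $r$. It is therefore nonzero for arbitrarily small $r$, and $Q$ is continuous in $x$. ∎

By the continuity in Lemma 2.1, we may assume that $\mu_0$ itself has this property. Let $u=u_p$, and let $\nu$ be the Gibbs measure of $(1+u)\log J_m-pu\log J_0$. Put
$$H=h(\nu),\qquad\chi=-\int\log J_0\,d\nu,\qquad\chi'=-\int\log J_m\,d\nu,\qquad b=p\chi+p\Lambda-\chi'.$$
Equation (1.1) says that $H-\chi'-p\Lambda=-ub$. Since $H\le\chi'$, we have $b>0$. Fix a small $\delta'>0$, with $(1+\delta')\rho_p<\rho_1$ if $p\ge2$, and put
$$K=\Big\lceil\frac{(1+\delta')p\log n}{(1+u)b}\Big\rceil,\quad M=e^{KH},\quad\bar\mu=e^{-K\chi},\quad\bar m=e^{-K\chi'},\quad\alpha=\eta\theta^K .$$
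Then
$$g:=M\bar m\alpha^p\asymp n^{-(1+\delta')\rho_p},\qquad\mathcal D:=M(n\bar\mu\alpha^2)^p\asymp n^{-p\delta'}.\tag{5.1}$$

For $p\ge2$ we also have
$$n\bar\mu\le n^{-c},\qquad M\bar m^2\le n^{-c}g^2.\tag{5.2}$$
Indeed, $\Pi_1(u_1)=0$ and the variational principle, applied to $\nu$, give
$$(M\bar m\theta^K)^{1-u_1}\Big(\frac{M\bar m^2}{n\bar\mu}\Big)^{u_1}\le n^{-u_1}=(n^{-\rho_1})^{1-u_1}(n^{-2\rho_1})^{u_1}.$$
As $M\bar m\theta^K\ge g\ge n^{-\rho_1}$, it follows that $M\bar m^2/(n\bar\mu)\le n^{-2\rho_1}\le n^{-c}g^2$. The identity $g^2=\mathcal D\,M\bar m^2(n\bar\mu)^{-p}$ now yields the first inequality in (5.2), and the second follows.

A *border* of a word is a proper prefix which is also a suffix. A word of length $K$ with a border of length $j$ is determined by its last $K-j$ letters. So by (6.2) these words have total $\nu$-measure at most $C\lambda^j$. The ergodic theorem and the Gibbs property then provide a family $\mathcal C\subset W_K$ of words which begin with $w^*$, have no border longer than $\sqrt K$, and satisfy, uniformly,
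$$\#\mathcal C=Mn^{o(1)},\qquad\mu_0[w]=\bar\mu n^{o(1)},\qquad m[w]=\bar m n^{o(1)}.$$

Let $\pi^0$ and $\pi^1$ give mass $2^{1-p}\binom pj$ to the point $j/p$, for even and for odd $j\in\{0,\dots,p\}$ respectively. Their moments agree up to order $p-1$ and differ at order $p$. Under prior $i$ we take $\zeta_w=\alpha\xi_w$ in (3.2), where the $\xi_w$ are independent with law $\pi^i$.

Since $K\alpha\to0$, these perturbations change the masses which $\mu_0$ and $m$ give to words of length at most $K$ only by bounded factors.

**Lemma 5.2.** *In the enlarged experiment, the Kullback–Leibler divergence between the two mixtures is at most $n^{o(1)}\mathcal D$.*

*Proof.* At a given time the chain is in $[w]$ with probability at most $C\mu_0[w]$. Two visits are at least $K-\sqrt K$ steps apart. Given the history up to one visit, a visit at a specified later time therefore requires $\lceil K-\sqrt K\rceil$ new letters to spell a prefix of $w$. This has probability at most $e^{C\sqrt K}\mu_0[w]$. Hence, uniformly in $\zeta$ and $j$,
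$$EN_w\le n^{1+o(1)}\bar\mu,\qquad\operatorname{Prob}(N_w\ge j)\le(n^{1+o(1)}\bar\mu)^j .$$

In the chain rule for the divergence only the signs contribute. For $p=1$ each contributes at most $C\alpha^2$, which proves the lemma in that case.

Let $p\ge2$. By (3.3), under prior $i$ the conditional probability of the $j$-th sign at $w$, given the whole history, is $L^i_j/(2L^i_{j-1})\in[1/4,3/4]$, where
$$L_j^i=\int\prod_{l\le j}(1+\alpha\xi\sigma_{w,l})\,\pi^i(d\xi)\ge2^{-j}.$$
We have $L_j^0=L_j^1$ for $j<p$, and $|L^0_j-L^1_j|\le2^j\alpha^p$ for all $j$. So the $j$-th sign contributes nothing if $j<p$, and at most $C16^j\alpha^{2p}$ otherwise. By (5.2) the total is at most
$$C\alpha^{2p}\,\#\mathcal C\sum_{j\ge p}(16n^{1+o(1)}\bar\mu)^j\le n^{o(1)}\mathcal D.\qquad∎$$

Next fix $w\in\mathcal C$ and all coordinates of $\zeta$ except $z=\zeta_w$. Write $J^z$ and $\mu^z$ for the perturbed Jacobian and measure, and $m^0$ for the measure associated with $\mu^0$.

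**Lemma 5.3.** *Uniformly in $w$, in the other coordinates and in $|z|\le\alpha$,*
$$\mathcal F(\mu^z)-\mathcal F(\mu^0)=\int_{[w]}\Phi_z\,dm^0+O(n^{o(1)}\alpha^2\bar m^2).$$
*Here $\Phi_0=0$, the derivatives of $\Phi_z(x)$ in $z$ up to order $p+1$ are bounded, and the $p$-th derivative at 0 is $c_p(Q(x)+o(1))$ with a constant $c_p\ne0$.*

*Proof.* Let $\mathcal L$ be the transfer operator of $\log J_{m^0}$. The function $V=(J^z/J^0)^t-1$ is $O(\alpha)$ and is supported in $T^{-1}[w]$. Let $\kappa$ be the leading eigenvalue and $m'$ the eigenprobability of the operator $G\mapsto\mathcal L((1+V)G)$.

In case (E), $\kappa=1$ and $m'=\mu^z$. In case (P), $\log\kappa=\mathcal F(\mu^z)-\mathcal F(\mu^0)$. In both cases $m'[v]\asymp m[v]$ for $|v|\le K$, and
$$\kappa-1=\int\mathcal LV\,dm'=O(\alpha\,m[w]).\tag{5.3}$$
For a Hölder function $F$ put $\hat F=\sum_{j\ge0}(\mathcal L^jF-\int Fdm^0)$. Integrating $\hat F-\mathcal L\hat F$ with respect to $m'$ gives
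$$\int F\,dm'-\int F\,dm^0=\int\mathcal L(V\hat F)\,dm'-(\kappa-1)\int\hat F\,dm'.\tag{5.4}$$

Take $F=\mathbb I_{[w]}G$ with $\|G\|_\theta\le1$. By (6.1) and (6.4),
$$|\hat F|\le CKm[w]+C\sum_{j<K}m[w_0\dots w_{j-1}]\,\mathbb I_{[w_j\dots w_{K-1}]}.$$
Thus $\int|\hat F|\,dm'\le CKm[w]$. On $T^{-1}[w]$, the $j$-th indicator can be nonzero only if $w$ has a border of length $K-j-1$. So $|\hat F|\le n^{o(1)}\bar m$ there. By (5.3) and (5.4), for every Hölder function $G$,
$$\Big|\int_{[w]}G\,dm'-\int_{[w]}G\,dm^0\Big|\le n^{o(1)}\alpha\bar m^2\|G\|_\theta .\tag{5.5}$$

In case (P), $\mathcal LV=\mathbb I_{[w]}\Phi_z$, where on $[w^*]$
$$\Phi_z(x)=\sum_\pm J_{m^0}(a_\pm x)\Big[\Big(1\pm\frac{\beta z}{J_0(a_\pm x)}\Big)^t-1\Big].$$
Extended by zero, this function has norm at most $C\alpha$. The expansion follows from (5.3) and (5.5). Since $\|\log J^0-\log J_0\|_{\sqrt\theta}\to0$, we have $J_{m^0}\to J_m$ uniformly. So the last assertion holds with $c_p=p!\binom tp\beta^p\neq0$.

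In case (E), write $h(\mu^z)=-\int\log J^0\,d\mu^z-D(\mu^z|\mu^0)$ and apply (5.4) to $F=\log J^0$. This gives $h(\mu^z)-h(\mu^0)=\int_{[w]}\Phi_z\,dm'$, where on $[w^*]$
$$\Phi_z(x)=-\beta z\big(\hat F(a_+x)-\hat F(a_-x)\big)-\sum_\pm(J_0(a_\pm x)\pm\beta z)\log\Big(1\pm\frac{\beta z}{J_0(a_\pm x)}\Big).$$
The function $\hat F$ does not depend on $z$, and $\|\hat F\|_\theta\le C$. So again $\|\Phi_z\|_\theta\le C\alpha$, and (5.5) applies. Since $p\ge2$, we get $c_p=(-1)^{p+1}(p-2)!\,\beta^p$. ∎

**Theorem 5.4.** *Part 2 of Theorem 1.1 holds.*

*Proof.* Pass from prior 0 to prior 1 one coordinate at a time. By Lemma 5.3, Taylor's formula and the matching of moments, each step changes the mean of $\mathcal F(\mu_\zeta)$ by a term of fixed sign and of size $\asymp\alpha^pm[w]$, plus an error $O(n^{o(1)}\alpha^2\bar m^2)$.

The errors add up to at most $n^{-c}g$. This is clear for $p=1$ and follows from (5.2) for $p\ge2$. Hence the two prior means differ by at least $gn^{-o(1)}$.

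For $p=1$ the priors are point masses. For $p\ge2$, Lemma 5.3 shows that changing one coordinate changes $\mathcal F$ by at most $n^{o(1)}\bar m$. By the Efron–Stein inequality and (5.2), both prior variances are at most $n^{-c}g^2$.

So the priors concentrate on values of $\mathcal F$ at distance at least $n^{-(1+\delta')\rho_p-o(1)}$. By Lemma 5.2 and (5.1), the divergence between the mixtures tends to zero. Section 7 gives (1.2) with $\rho_p$, since $\delta'$ is arbitrarily small.

It remains to treat case (E) with $p=1$. Choose a Markov Jacobian $J'$ whose Gibbs measure has entropy different from $h(\mu_0)$. Along $(1-r)J_0+rJ'$ the entropy is analytic and not constant, so its derivative is nonzero at some arbitrarily small $r$. Compare the parameters $r$ and $r+n^{-(1+\delta)/2}$. The entropies differ by at least $cn^{-(1+\delta)/2}$. The two Markov chains on $\Omega$, started from the same law and run for $2n$ steps, have divergence $O(n^{-\delta})$. This gives (1.2) with $\rho_1=1/2$.

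Finally, take for $p$ the smallest order with $\rho_p=\rho$, or $p=1$ if $t\ge2$ is an integer. ∎

*Proof of Corollary 1.2.* The condition $\theta^4e^{h_{\rm top}}<1$ means $s>1/4$. Then $\min_{p\ge2}\rho_p>1/2$ by Proposition 2.2, and part 1 follows from (4.4) and the central limit theorem for $\log J_\mu$. If $s<1/4$, then $\rho<1/2$ at the measure of maximal entropy. If $m\neq\mu$, then $\rho_1<1/2$ by Lemma 2.1. So parts 2 and 3 follow from Theorem 5.4. ∎

## 6 Appendix on Gibbs measures

The following facts can be found in [B] and [PP]; see [S] for explicit constants. Let $\|B\|_\theta\le L$. The operator $\mathcal L_B$ has leading eigenvalue $e^{P(B)}$, an eigenprobability $m'$, and an eigenfunction $\varphi$ with $\int\varphi\,dm'=1$ and $\|\log\varphi\|_\theta\le C$. With constants depending only on $\Omega,\theta,L$,
$$\Big\|e^{-jP(B)}\mathcal L_B^jg-\varphi\int g\,dm'\Big\|_\theta\le C\lambda^j\|g\|_\theta .\tag{6.1}$$
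These objects depend analytically on $B$. The Gibbs measure $\mu=\varphi m'$ is the unique invariant probability which maximizes $h(\mu)+\int B\,d\mu$, and the maximum is $P(B)$. Hölder functions satisfy the central limit theorem under $\mu$, with variance given by the second derivative of the pressure.

For $x\in[w]$ and allowed words $vw$,
$$
\begin{gathered}
\mu[w]\asymp m'[w]\asymp\exp\Big\{\sum_{i<|w|}B(T^ix)-|w|P(B)\Big\},\\
\mu[vw]\asymp\mu[v]\mu[w],\qquad e^{-C|w|}\le\mu[w]\le C\lambda^{|w|}.
\end{gathered}\tag{6.2}
$$
In particular, two potentials of bounded norm at uniform distance $O(1/j)$ give comparable masses to all words of length at most $j$.

For $j\ge1$ put $J^{(j)}(x)=\mu[x_0\dots x_j]/\mu[x_1\dots x_j]$. Since $\mu[aw]=\int_{[w]}J_\mu(ax)\,d\mu(x)$,
$$\|\log J^{(j)}-\log J_\mu\|_\infty\le C\theta^j.\tag{6.3}$$

For $\mathcal L=\mathcal L_{\log J_\mu}$, bounded distortion and (6.1) give
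$$\|\mathcal L^{|w|}(\mathbb I_{[w]}g)\|_\theta\le C\mu[w]\|g\|_\theta,\qquad\|\mathcal L^{|w|+j}\mathbb I_{[w]}-\mu[w]\|_\infty\le C\lambda^j\mu[w].\tag{6.4}$$
So events separated by a gap of length $j$ are independent up to a factor $1+O(\lambda^j)$. Summing covariances, one obtains for a function $g$ of $j$ consecutive coordinates
$$\operatorname{Var}_\mu\Big(\frac1n\sum_{i<n}g\circ T^i\Big)\le\frac{Cj}n\int g^2d\mu .\tag{6.5}$$

Finally, Jacobians in $\mathcal G(\theta,L)$ are at least $e^{-L}$. Hence, summing over the letters $a$ which can precede $x$,
$$D(\mu|\mu_0)\asymp\int\sum_a(J_\mu(ax)-J_0(ax))^2\,d\mu(x).\tag{6.6}$$

## 7 Appendix on statistical terminology

An estimator in $\mathcal E_n$ is a real function of the observed word, and a test $\phi$ is such a function with values in $[0,1]$. The minimax risk for testing $\mu_0$ against a family $\mathcal H$ is
$$\inf_\phi\max\Big\{\int\phi\,d\mu_0,\ \sup_{\mu\in\mathcal H}\int(1-\phi)\,d\mu\Big\}\le\frac12 .$$

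The mixture of a prior is the law of the observation when $\mu$ is drawn from that prior. Suppose that the Kullback–Leibler divergence between two sequences of mixtures tends to zero. By Pinsker's inequality so does their total variation distance. The two Bayes errors of any test then add up to $1-o(1)$.

Suppose in addition that $\mathcal F<c_n-\Delta_n$ under one prior and $\mathcal F>c_n+\Delta_n$ under the other, with probability tending to 1. Comparing an estimator with $c_n$ gives a test. So every estimator errs by more than $\Delta_n$ with probability at least $1/2-o(1)$, for some $\mu$ in the support of one of the priors. See [T, Chapter 2].

The Efron–Stein inequality is used in the following form. If a function of $M$ independent variables changes by at most $a$ when one variable is changed, then its variance is at most $Ma^2/2$.
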